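# A Sharp Complexity Threshold for Constrained State Estimation with Quadratic Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems with quadratic outputs whose initial state lies in a known convex set and which are uniformly observable on that set. Let $\rho$ be the ratio of the upper to the lower observability bound. If $\rho<3$, a projected gradient observer converges exponentially from every initial guess in the set and is robust to measurement noise, whether or not the linear immersion of the system is observable. If the bound $3$ is replaced by any larger constant, estimation becomes NP-hard in the worst case, under randomized reductions. This holds for harmonic oscillators with one noise-free output and a polytope of initial states that is part of the data. Without a prior set, estimation remains NP-hard, in the same sense, for globally observable multi-output systems with polynomial conditioning.

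## I. Introduction

### A. Motivation

Observability says that the measurements determine the state. For linear systems it also provides an efficient way to compute the state, namely the Kalman filter. This paper asks how far that implication extends to systems of the form

$$\dot x=Ax+Bu,\qquad y_h=\tfrac12x^\top C_hx+d_h^\top x,\quad h=1,\dots,q, \tag{1}$$

with state $x\in\mathbb R^n$ and a known, locally integrable input $u$. Such outputs model measurements of range, speed and energy.

Suppose that $x(0)$ belongs to a known nonempty closed convex set $X$. Let $X_t$ be the image of $X$ under the flow at time $t$, which is again closed and convex. Fix $T>0$, and let $\mathcal O_t(\xi)$ be the output on $[t,t+T]$ generated by $x(t)=\xi$. We call (1) *uniformly observable on $X$*, with bounds $0<\ell\le L$, if

$$\ell|\xi-\xi'|\le\|\mathcal O_t(\xi)-\mathcal O_t(\xi')\|\le L|\xi-\xi'| \tag{2}$$

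for all $t\ge0$ and $\xi,\xi'\in X_t$. Here $\|\cdot\|$ is the root-mean-square norm on the window. We call $\rho:=L/\ell$ the *condition number*. For linear outputs and $X=\mathbb R^n$, (2) is the usual two-sided bound on the observability Gramian.

Under (2), the output mismatch of any candidate state in $X_t$ reveals its distance from the true state up to the factor $\rho$. The remaining difficulty is to find the state.

### B. Literature Review

Berkane, Theodosis, Hamel and Dimarogonas [1], extending [2], immerse (1) into a linear time-varying system by appending quadratic forms to the state. Their work continues the immersion approach of [3], [4]. A Kalman-type observer then converges globally if the *extended* system is uniformly observable. Criteria for uniform observability of linear time-varying systems are developed in [5]. Monomial extensions also appear in [6] and, combined with semidefinite relaxations, in [7]. Property (2) does not imply observability of the immersion in [1], so that result leaves open whether (2) suffices for an efficient global observer.

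A second approach applies Newton or descent steps to the output mismatch [8], [9]. Geometric conditions that exclude spurious minima in nonlinear least squares are studied in [10]. The closest sharp result known to us is that of Zhang, Sojoudi and Lavaei [11], who determine the restricted isometry constant at which spurious local minima appear in rank-one matrix recovery. Their threshold concerns local search and does not exclude other algorithms.

Many control problems are NP-hard [12], and so is solving general quadratic equations. Phase retrieval remains NP-hard for almost injective measurements [13]. Quadratic programming and norm maximization over polytopes are hard to approximate [14], [15]. These results do not provide instances satisfying (2) with a bounded condition number.

### C. Contributions

We show that the worst-case complexity of the problem changes at $\rho=3$.

1. If (2) holds with $\rho<3$, a finite-dimensional sampled observer converges exponentially from every initial guess in $X$ (Theorem III.1). It requires no observability of an extended system. On the periodic instances with polytopic $X$ defined below, it runs in polynomial time.
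2. For every fixed $\rho_0>3$, no polynomial-time algorithm estimates the state on all periodic instances with $\rho\le\rho_0$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem III.2). It is hard even to improve on the estimate $\hat x=0$ by a constant factor, given the exact output for all time.
3. Hardness persists without a prior set, for multi-output systems that are observable on all of $\mathbb R^n$ with polynomial bounds (Theorem III.3).

The proof of the second result combines unique satisfiability [16], low-degree extensions [17], Sherali–Adams relaxations [18] and rounding by conditioning, as in [19]. With these tools we build a polytope that lies close to a segment of hidden direction. We then give a quadratic output map whose condition number on this polytope is arbitrarily close to $3$. The PCP theorem is not used.

## II. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the operator norm. The Euclidean projection onto a closed convex set $X$ is $\Pi_X$. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero. The symbol $\mathbb E_a$ denotes the uniform average over an index $a$.

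A *polytope* is a bounded set $\{G\zeta:\zeta\ge0,\ H\zeta=g\}$, specified by rational $G,H,g$. This form includes the constrained zonotopes of set-based estimation [20]. Linear optimization over such a set and projection onto it take polynomial time [21].

A *periodic instance* consists of the following data:

- a system (1) with $u=0$, rational $C_h,d_h$, and a block diagonal $A$ whose blocks are $0$ or $\begin{bmatrix}0&-j\\ j&0\end{bmatrix}$ with $j\in\mathbb N$;
- a polytope $X$ and rational $\ell,L$ for which (2) holds with $T=2\pi$;
- the output of a solution with $x(0)\in X$. This is a trigonometric polynomial, given by its nonzero Fourier coefficients, which are assumed rational.

An algorithm may assume that these data are valid.

A *formula* is a conjunction of clauses with at most three literals each. The class RP consists of the problems solvable in randomized polynomial time with one-sided error. We use the Valiant–Vazirani theorem [16] in the following form.

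> **(VV)** If a randomized polynomial-time algorithm rejects every unsatisfiable formula, and accepts with probability at least $1/2$ every formula with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.

A map $F$ of degree at most two has an affine derivative. It therefore satisfies the midpoint identity

$$F(\xi)-F(\xi')=DF\Big(\frac{\xi+\xi'}2\Big)(\xi-\xi'), \tag{3}$$

which is familiar from the quadratic case of the Jacobian conjecture [22]. Each $\mathcal O_t$ is such a map.

## III. The Complexity Threshold

### A. Condition Number Below Three

Fix a window, write $\mathcal O=\mathcal O_t$, and let $x\in X_t$ be the true state at its start. The measurement is $y=\mathcal O(x)+w$, where $w$ is noise. Define

$$J_t(\xi):=\tfrac12\|\mathcal O(\xi)-y\|^2 .$$

First let $w=0$. For $\xi\in X_t$, put $e=\xi-x$, $a=D\mathcal O(x)e$ and $b=D\mathcal O(\xi)e$. Since $D\mathcal O$ is affine,

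$$\mathcal O(\xi)-\mathcal O(x)=\frac{a+b}2,\qquad D\mathcal O\Big(\frac{x+2\xi}3\Big)e=\frac{a+2b}3 .$$

Applying (2) to nearby points of the segment $[x,\xi]$ gives $\|a\|\le L|e|$ and $\|a+2b\|\ge3\ell|e|$. Hence

$$e^\top\nabla J_t(\xi)=\frac{\langle a+b,b\rangle}2=\frac{\|a+2b\|^2-\|a\|^2}{8}\ge\frac{9\ell^2-L^2}{8}|e|^2. \tag{4}$$

The coefficient on the right is positive exactly when $\rho<3$. In that case, set

$$\alpha:=\frac{9\ell^2-L^2}8,\qquad \eta:=\frac{\alpha}{L^4},\qquad \lambda:=\sqrt{1-\frac{\alpha^2}{L^4}}\in[0,1).$$

The number $\lambda$ depends only on $\rho$.

**Lemma III.1.** *Suppose that (2) holds with $\rho<3$. For all $\xi\in X_t$ and all square-integrable $w$,*

$$\big|\Pi_{X_t}\big(\xi-\eta\nabla J_t(\xi)\big)-x\big|\le\lambda|\xi-x|+\eta L\|w\|. \tag{5}$$

All lemmas are proved in the Appendix. Lemma III.1 leads to the following observer.

> **Algorithm 1: Projected gradient observer**
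>
> *Require:* $\hat x_0\in X$ and an integer $r\ge1$ with $\lambda^r\|e^{AT}\|_2\le1/2$.
>
> For $j=0,1,\dots$, at time $(j+1)T$:
>
> 1. Set $\xi=\hat x_j$.
> 2. Repeat $r$ times: $\xi\leftarrow\Pi_{X_{jT}}\big(\xi-\eta\nabla J_{jT}(\xi)\big)$.
> 3. Let $\hat x_{j+1}$ be the state of (1) at time $(j+1)T$ starting from $\xi$ at time $jT$.

The observer need not store the output. Indeed, $\mathcal O_t(\xi)$ equals a known matrix function $\Psi$ times the vector of monomials in $\xi$ of degree at most two. Thus $\nabla J_t$ is determined by the $O(n^4)$ entries of $\int\Psi^\top\Psi$ and $\int\Psi^\top y$. The first matrix is never inverted and may be singular.

**Theorem III.1.** *Suppose that (2) holds with $\rho<3$, and let $w_i$ be the noise on $[iT,(i+1)T]$. For all $x(0),\hat x_0\in X$ and $j\ge1$, Algorithm 1 satisfies*

$$|\hat x_j-x(jT)|\le2^{-j}|\hat x_0-x(0)|+\frac{4L\|e^{AT}\|_2}{\alpha}\max_{i<j}\|w_i\|. \tag{6}$$

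*Moreover, fix $\rho_0<3$. On periodic instances with $\rho\le\rho_0$, the state $x(0)$ can be computed within $2^{-j}$ in time polynomial in $j$ and the size of the instance.*

*Proof.* Since $1-\lambda\ge\alpha^2/(2L^4)$, we have $\eta L/(1-\lambda)\le2L/\alpha$. Iterating (5) and propagating over one window gives

$$|\hat x_{j+1}-x((j+1)T)|\le\tfrac12|\hat x_j-x(jT)|+\frac{2L\|e^{AT}\|_2}\alpha\|w_j\|,$$

which implies (6).

On a periodic instance, Parseval's identity yields the rational coefficients of the quartic $J_0$ in polynomial time. Iterate (5) on this one window, rounding to a fixed number of binary places before each projection. The projection is nonexpansive, so rounding errors of size $\epsilon$ contribute at most $\epsilon/(1-\lambda)$ in total. The diameter of $X$ is at most exponential in a polynomial of the instance size. Polynomially many steps and binary places therefore suffice. ∎

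**Remark III.1.** The proof of (6) also applies to bounded time-varying $A,B,C_h,d_h$, with $\|e^{AT}\|_2$ replaced by a bound on the transition matrices over one window. The theorem may also be applied after any known linear change of coordinates. For an observable time-invariant system with linear outputs, the coordinates that normalize the Gramian give $\rho=1$.

*Example 1.* A vehicle at rest in the plane measures its ranges to beacons at $(\pm1,0)$. Up to constants, $y_{1,2}=\frac12|x|^2\mp x_1$. The immersion of [1] has the constant state $(\frac12|x|^2,x_1,x_2)$ and two outputs, so it is unobservable. At $(0,1)$, both singular values of the output Jacobian equal $\sqrt2$. A displacement $\delta$ changes the Jacobian by $\sqrt2|\delta|$ in operator norm. By (3), Theorem III.1 applies on every disc of radius less than $1/2$ centered at $(0,1)$.

*Example 2.* Let $\dot x=0$, $X=[0,1]$ and $y=(x-x^2,\ x^2/\sqrt2)$. Then

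$$|dy/dx|^2=(1-2x)^2+2x^2=\tfrac13+6\big(x-\tfrac13\big)^2\in\big[\tfrac13,3\big], \tag{7}$$

so $\rho=3$. If the true state is $1$, the gradient of $J_t$ vanishes at $0$.

### B. Condition Number Above Three

In Example 2, a search along the segment still finds the state. We now reproduce that example along a segment whose direction is hard to find.

Let $\Omega$ and $\mathbb F$ be finite sets, with $N=|\Omega|$ a perfect square. We consider square matrices $Z$ whose rows and columns are indexed by $\Omega\times\mathbb F$. For $a\in\Omega$, let $Z_a$ be the block of rows $(a,\sigma)$, $\sigma\in\mathbb F$. To a function $f:\Omega\to\mathbb F$ we associate a unit vector $v$ and a rank-one projector $V$:

$$v_{a\sigma}:=N^{-1/2}\,\mathbf 1[f(a)=\sigma],\qquad V:=vv^\top. \tag{8}$$

The first ingredient is the prior set.

**Lemma III.2.** *Fix $\gamma$ such that $1/\gamma\ge100$ is an integer. From a formula one can compute, in polynomial time, sets $\Omega,\mathbb F$ as above and a possibly empty polytope $\mathcal Z$ of symmetric matrices of norm at most $1$, with the following properties.*

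*(i) If the formula is unsatisfiable, then $|Z|^2\le8\gamma$ for all $Z\in\mathcal Z$.*

*(ii) If it has exactly one satisfying assignment, then $\mathcal Z$ contains a matrix $V$ of the form (8). Moreover, for every $Z\in\mathcal Z$ there is $s\in[0,1]$ such that*

$$N|Z_a-sV_a|^2\le21\gamma\quad\text{for every }a\in\Omega. \tag{9}$$

In case (ii), the polytope lies close to the segment $[0,V]$, uniformly over the row blocks. The second ingredient is the quadratic map

$$F(Z):=\Big(Z-Z^2,\ \ \Big(\sqrt N\operatorname{off}(Z_aZ_a^\top),\ \tfrac{\sqrt N}2|Z_a|^2,\ \tfrac{\sqrt N}2|Z_a|^2\Big)_{a\in\Omega}\Big). \tag{10}$$

The last component is repeated to keep the coefficients rational. For every $V$ of the form (8), we have $V^2=V$, the matrix $V_aV_a^\top$ is diagonal, and $|V_a|^2=1/N$. Thus

$$F(V)=F^\star:=\Big(0,\ \Big(0,\tfrac1{2\sqrt N},\tfrac1{2\sqrt N}\Big)_{a\in\Omega}\Big), \tag{11}$$

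which can be written down without knowing $V$.

**Lemma III.3.** *In case (ii) of Lemma III.2, all $Z,Z'\in\mathcal Z$ satisfy*

$$\Big(\tfrac1{\sqrt3}-15\sqrt\gamma\Big)|Z-Z'|\le|F(Z)-F(Z')|\le\big(\sqrt3+15\sqrt\gamma\big)|Z-Z'|. \tag{12}$$

It remains to transmit $F$ through one output. Identify $Z$ with the vector $\xi$ of its entries, and write the scalar components of $F$ as $F_j(\xi)=\xi^\top S_j\xi+s_j^\top\xi$, $j=1,\dots,m$. Consider the system

$$\dot\xi=0,\quad\dot\phi_j=-j\psi_j,\quad\dot\psi_j=j\phi_j,\qquad y=\sum_{j=1}^m\big(\xi^\top S_j\phi_j+s_j^\top\phi_j\big), \tag{13}$$

with state $x=(\xi,\phi_1,\psi_1,\dots,\phi_m,\psi_m)$ and initial polytope

$$X:=\{x:\ \xi\in\mathcal Z,\ \phi_j=\xi,\ \psi_j=0\text{ for all }j\}.$$

After a reordering of the coordinates, its state matrix has the form required of a periodic instance. Solutions starting in $X$ have output $y(t)=\sum_jF_j(\xi)\cos jt$. For two such solutions and any window of length $2\pi$,

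$$\|y-y'\|^2=\tfrac12|F(\xi)-F(\xi')|^2,\qquad|x(t)-x'(t)|^2=(m+1)|\xi-\xi'|^2. \tag{14}$$

The system therefore inherits the ratio of the bounds in (12). This gives the main result.

**Theorem III.2.** *Fix $\rho_0>3$ and $\theta\in(0,1)$. Suppose that a randomized polynomial-time algorithm returns, with probability at least $1/2$, a vector $\hat x$ satisfying*

$$|\hat x-x(0)|\le\theta|x(0)|$$

*on every single-output periodic instance with $\rho\le\rho_0$ and $|x(0)|=\max_{x\in X}|x|\ge1$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Choose $\gamma$ as in Lemma III.2, so small that

$$8\gamma<1-\theta^2,\qquad \sqrt3+15\sqrt\gamma<\rho_0\Big(\tfrac1{\sqrt3}-15\sqrt\gamma\Big).$$

Given a formula, construct (13), the polytope $X$ and the signal $y^\star(t)=\sum_jF_j^\star\cos jt$. Divide the constants in (12) by $\sqrt{2(m+1)}$ and round them outward to positive rationals $\ell,L$ with $L/\ell\le\rho_0$. Put $R=\sqrt{m+1}$.

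Run the algorithm on these data for its allotted time. Accept if it returns a vector $\hat x$, the set $X$ is nonempty, and

$$\max_{x\in X}\hat x^\top x>\sqrt{8\gamma}\,R\,|\hat x|. \tag{15}$$

This test requires one linear program and a comparison of signs and squares, so it takes polynomial time.

If the formula is unsatisfiable, then $|x|\le\sqrt{8\gamma}R$ on $X$ by Lemma III.2(i). Hence (15) fails for every $\hat x$.

If the formula has exactly one satisfying assignment, then (11), (12) and (14) show that the data form a valid periodic instance. Its initial state corresponds to $\xi=V$ and has norm $R=\max_X|x|$. With probability at least $1/2$, we have $|\hat x-x(0)|\le\theta R$. In that event $\hat x\ne0$ and

$$2\hat x^\top x(0)\ge|\hat x|^2+(1-\theta^2)R^2\ge2\sqrt{1-\theta^2}\,R\,|\hat x|,$$

so (15) holds. The conclusion follows from (VV). ∎

**Remark III.2.** Theorem III.2 does not restrict the structure of the estimator. The solutions of (13) are periodic, so an estimate at a multiple of $2\pi$ is an estimate of $x(0)$. Unless $\mathrm{NP}=\mathrm{RP}$, these systems therefore have no observers that can be designed and simulated in polynomial time and reach relative error $\theta$ within polynomially many periods. This covers Kalman-type observers on any immersion, as well as moving-horizon estimators. The statement concerns the worst case, and particular systems with $\rho>3$ can be easy.

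### C. Systems Without a Prior Set

The preceding construction stores the formula in $X$. If polynomial conditioning is allowed, it can be stored in the outputs instead.

For each clause, require that the number of its true literals equal $1+\beta+2\beta'$, where $\beta,\beta'$ are new binary variables. This equation has one solution $(\beta,\beta')$ if the clause is satisfied, and none otherwise. Passing from bits to signs gives a system

$$Mz=b,\qquad z\in\{-1,1\}^\nu, \tag{16}$$

with bounded integer coefficients and at most $\nu$ equations. Its solutions correspond bijectively to the satisfying assignments.

Take the state $x=(z,Z)$, where $z\in\mathbb R^\nu$ and $Z$ is a symmetric $\nu\times\nu$ matrix represented by its upper triangle. Define

$$g(x):=\begin{bmatrix}\operatorname{diag}Z-\mathbf 1\\ Mz-b\end{bmatrix},\qquad \mathcal H(x):=\Big(Z-zz^\top,\ (Z_{ij}z_k-Z_{ik}z_j)_{i,j,k},\ g(x),\ g(x)z^\top\Big). \tag{17}$$

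The design follows the principle that moment matrices of low rank come from finitely many points [23].

**Lemma III.4.** *There is a fixed polynomial $\pi$ such that, whenever (16) has at most one solution,*

$$|\mathcal H(x)-\mathcal H(x')|\ge\frac{|x-x'|}{\pi(n+|x|+|x'|)}\quad\text{for all }x,x'\in\mathbb R^n. \tag{18}$$

**Theorem III.3.** *For a suitable fixed polynomial $\pi$, consider the systems (1) with $A=0$, $B=0$, at most $\pi(n)$ outputs, integer coefficients bounded by $\pi(n)$, and an output map satisfying (18). Suppose that a randomized polynomial-time algorithm, given such a system and the exact output of an integer state with $|x|\le\sqrt n$, finds $x$ within $1/2$ with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Use the output map $\mathcal H(x)-\mathcal H(0)$ and the measured value $-\mathcal H(0)$. Suppose that (16) has a unique solution $z^\star$. The state $(z^\star,z^\star z^{\star\top})$ has norm $\sqrt n$ and is a zero of $\mathcal H$, so the data are valid by Lemma III.4. The signs of a successful estimate then give $z^\star$. Accept only if the recovered sign vector solves (16), and apply (VV). ∎

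## IV. Conclusion

For linear systems with quadratic outputs and a convex prior set, uniform observability with condition number below $3$ yields an exponentially convergent observer on the whole set. When the prior set is an arbitrary polytope, no larger constant guarantees polynomial-time estimation unless $\mathrm{NP}=\mathrm{RP}$. Efficient observers beyond the threshold must therefore rely on further structure, such as the observability of the immersion assumed in [1].

We have not settled the case $\rho=3$. Nor have we determined whether the threshold is larger when the prior set is a ball or a box.

## Appendix

### A. Proof of Lemma III.1

Let $\mathcal V$ be the linear span of $X_t-X_t$, and let $Q$ be the orthogonal projector onto $\mathcal V$. At relative interior points $\xi$ of $X_t$, (2) gives $\|D\mathcal O(\xi)e\|\le L|e|$ for all $e\in\mathcal V$. By continuity, this holds throughout $X_t$.

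Put $e=\xi-x$. Then $Q\nabla J_t(\xi)=g_0-g_1$, where

$$g_0=Q\,D\mathcal O(\xi)^*\big(\mathcal O(\xi)-\mathcal O(x)\big),\qquad g_1=Q\,D\mathcal O(\xi)^*w.$$

We have $|g_0|\le L^2|e|$ and $|g_1|\le L\|w\|$, while (4) gives $e^\top g_0\ge\alpha|e|^2$. Hence

$$|e-\eta g_0|^2\le(1-2\eta\alpha+\eta^2L^4)|e|^2=\lambda^2|e|^2.$$

The map $\Pi_{X_t}$ ignores displacements orthogonal to $\mathcal V$, fixes $x$, and is nonexpansive. This proves (5). ∎

### B. Proof of Lemma III.2

**Step 1: Encoding the formula.** Let the formula have $\nu\ge2$ variables, and let $k\ge2$ be the least integer with $k^k\ge\nu$. Choose a prime $P$ with $2k^2/\gamma\le P\le4k^2/\gamma$, and set

$$\mathbb F=\mathbb Z/P\mathbb Z,\qquad\Omega=\mathbb F^{2k}.$$

Then $N=P^{2k}$ is a perfect square. Since $k=O(\log\nu)$ and $k^k=O(\nu\log\nu)$, every quantity of size $P^{O(k)}$ is polynomial in $\nu$.

A *line* is a subset of $\Omega$ obtained by varying one coordinate and fixing the others. Identify the variables with $\nu$ points of the grid $\{0,\dots,k-1\}^{2k}$. Call $f:\Omega\to\mathbb F$ a *solution* if it satisfies these constraints:

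- **(C1)** On each line, $f$ is a polynomial of degree less than $k$.
- **(C2)** At each variable, $f$ equals $0$ or $1$. At each other grid point, $f$ equals $0$.
- **(C3)** Each clause is satisfied.

By Lagrange interpolation in one coordinate at a time, a function on the grid has exactly one extension satisfying (C1). Solutions thus correspond bijectively to satisfying assignments.

**Step 2: The polytope.** A *patch of order $j$* is the union of a line and at most $j$ further points. Any $j+1$ points lie in such a patch. A function on a patch $W$ is *admissible* if it satisfies every constraint whose points all lie in $W$. A patch of order $j$ has at most $P^{k+j}$ admissible functions.

A *local law of order $j$* assigns to each patch $W$ of order $j$ a probability distribution $\mu_W$ on its admissible functions. We require $\mu_W$ and $\mu_{W'}$ to have the same marginal on $W\cap W'$. For $j=3$, these conditions form a system of linear equations in nonnegative variables that can be written down in polynomial time.

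Write $\mu(a\sigma)$ for the probability that $f(a)=\sigma$, and $\mu(a\sigma,b\tau)$ for the probability that also $f(b)=\tau$. Let $\mathcal Z$ be the set of matrices

$$Z_{a\sigma,b\tau}=\frac1N\,\mu(a\sigma,b\tau),$$

where $\mu$ ranges over the local laws of order $3$. This is a polytope of symmetric matrices. Each solution $f$ defines a deterministic local law, whose matrix is (8).

If $\mu(b\tau)>0$, we can condition on $f(b)=\tau$. For each patch $W$ of order $2$, condition $\mu_{W\cup\{b\}}$ and take the marginal on $W$. The result is a local law $\mu^{b\tau}$ of order $2$.

**Step 3: Agreement at a random point spreads to any fixed point.** Consider a local law of order at least $1$. Draw $f,f'$ independently on a patch containing $a$ and $b$, and define

$$c(a):=\Pr[f(a)=f'(a)],\qquad\bar c:=\mathbb E_a\,c(a),$$

$$K(a,b):=\Pr[f(a)=f'(a),\ f(b)\ne f'(b)].$$

These numbers do not depend on the patch. We claim that, for every $b\in\Omega$,

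$$\mathbb E_a\,K(a,b)\le\gamma\qquad\text{and}\qquad c(b)\ge\bar c-\gamma. \tag{19}$$

Let $a^i=(b_1,\dots,b_i,a_{i+1},\dots,a_{2k})$, so that $a^0=a$ and $a^{2k}=b$. The points $a,a^{i-1},a^i$ lie in a common patch of order $1$. A union bound on that patch gives

$$K(a,a^i)\le K(a,a^{i-1})+K(a^{i-1},a^i).$$

Fix all coordinates of $a$ except the $i$th. Then $a^i$ is fixed, and $a^{i-1}$ is uniform on a fixed line through $a^i$. Two polynomials of degree less than $k$ that differ at $a^i$ agree at fewer than $k$ points of this line. Therefore $\mathbb E_aK(a^{i-1},a^i)\le k/P$.

Summing over $i$ gives $\mathbb E_aK(a,b)\le2k^2/P\le\gamma$. The second claim in (19) follows by averaging $c(a)-c(b)\le K(a,b)$.

**Step 4: Rounding.** We show that if a local law of order $2$ has $\bar c\ge7/8$, then its most likely values $\tilde f(b)$, $b\in\Omega$, form a solution.

By (19), $c(b)>3/4$ for every $b$. The largest probability in a distribution is at least the sum of the squared probabilities. Hence $\Pr[f(b)=\tilde f(b)]>3/4$.

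At any three points, $f$ therefore equals $\tilde f$ with positive probability. These points lie in a common patch, so $\tilde f$ satisfies (C2) and (C3).

On a line, the average of $c(b)$ is at most $\Pr[f=f'\text{ on the line}]+k/P$. The latter probability thus exceeds $3/4-\gamma>1/2$. Consequently one polynomial has probability greater than $1/2$, and it must agree with $\tilde f$ at every point of the line. This proves (C1).

**Step 5: Conditioning.** Now let $\mu$ have order $3$, with matrix $Z$. Denote by $c^{b\tau}$ and $\bar c^{\,b\tau}$ the quantities of Step 3 for $\mu^{b\tau}$. Omitting terms with $\mu(b\tau)=0$, we have

$$K(b,a)=\sum_\tau\mu(b\tau)^2\big(1-c^{b\tau}(a)\big). \tag{20}$$

Call $(b,\tau)$ *decisive* if $\mu(b\tau)>0$ and $\bar c^{\,b\tau}\ge7/8$. Averaging (20) over $a$ and $b$ and using (19) gives

$$\mathbb E_b\sum_{\tau:\ (b,\tau)\text{ not decisive}}\mu(b\tau)^2\le8\gamma. \tag{21}$$

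Also,

$$|Z|^2=\mathbb E_a\mathbb E_b\sum_{\sigma,\tau}\mu(a\sigma,b\tau)^2\le\bar c\le1.$$

If the formula is unsatisfiable, Step 4 shows that no pair is decisive. Then (21) reads $\bar c\le8\gamma$, which proves (i).

**Step 6: Distance to the segment.** Suppose that $f^\star$ is the only solution, with matrix $V$. Put $s=\sqrt{\bar c}\in[0,1]$. Fix any $a\in\Omega$, and define

$$r(b):=\mu\big(af^\star(a),\,bf^\star(b)\big),\qquad\omega(b):=\sum_{(\sigma,\tau)\ne(f^\star(a),f^\star(b))}\mu(a\sigma,b\tau)^2.$$

Then

$$N|Z_a-sV_a|^2=\mathbb E_b\big[(r(b)-s)^2+\omega(b)\big]. \tag{22}$$

A pair $(b,\tau)$ that is not decisive contributes at most $\mu(b\tau)^2$ to $\omega(b)$.

For a decisive pair, Step 4 shows that the most likely values of $\mu^{b\tau}$ are those of $f^\star$. In particular, $\tau=f^\star(b)$, and the conditional probability of $f(a)=f^\star(a)$ is at least $c^{b\tau}(a)$. The contribution of this pair to $\omega(b)$ is therefore at most $\mu(b\tau)^2(1-c^{b\tau}(a))$. By (19)–(21),

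$$\mathbb E_b\,\omega(b)\le8\gamma+\mathbb E_bK(b,a)\le9\gamma.$$

Next, $r(b)^2+\omega(b)=c(b)-K(b,a)$. Since $r(b)$ and $s$ are nonnegative,

$$(r(b)-s)^2\le|r(b)^2-s^2|\le|c(b)-\bar c|+K(b,a)+\omega(b).$$

The function $c(b)-\bar c$ has mean zero and is at least $-\gamma$, so its mean absolute value is at most $2\gamma$. The right side of (22) is thus at most $2\gamma+\gamma+9\gamma+9\gamma=21\gamma$. This proves (ii). ∎

### C. Proof of Lemma III.3

We first compute $DF(sV)E$ for $s\in[0,1]$ and symmetric $E$. Decompose $E$ orthogonally as

$$E=\beta V+(gv^\top+vg^\top)+E_0,\qquad g^\top v=0,\quad E_0v=0,$$

so that $|E|^2=\beta^2+2|g|^2+|E_0|^2$. The derivative of the first component of (10) is

$$E-s(VE+EV)=(1-2s)\beta V+(1-s)(gv^\top+vg^\top)+E_0.$$

For the other components, put $p=Ev=\beta v+g$ and $\iota_a=\sqrt N\,v_a$. The vector $\iota_a$ is the coordinate vector of $f^\star(a)$, and $\sqrt N E_aV_a^\top=p_a\iota_a^\top$. The derivatives belonging to block $a$ are therefore

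$$s\operatorname{off}(p_a\iota_a^\top+\iota_ap_a^\top),\qquad s\,\iota_a^\top p_a,\qquad s\,\iota_a^\top p_a.$$

Their squared norms add up to $2s^2|p_a|^2$. Summing over $a$ and using $|p|^2=\beta^2+|g|^2$ gives

$$|DF(sV)E|^2=\big[(1-2s)^2+2s^2\big]\beta^2+\big[(1-s)^2+s^2\big]\,2|g|^2+|E_0|^2.$$

The first bracket lies in $[1/3,3]$ by (7), and the second lies in $[1/2,1]$. Hence

$$\tfrac1{\sqrt3}|E|\le|DF(sV)E|\le\sqrt3\,|E|. \tag{23}$$

Now take $Z,Z'\in\mathcal Z$ and $E=Z-Z'$. Their midpoint belongs to $\mathcal Z$. By (9), it equals $sV+\Delta$, where $N|\Delta_a|^2\le21\gamma$ for all $a$, and hence $|\Delta|^2\le21\gamma$. Estimating the three kinds of components in (10) gives

$$|DF(sV+\Delta)E-DF(sV)E|^2\le4|\Delta|^2|E|^2+(4+2)\sum_aN|\Delta_a|^2|E_a|^2\le210\gamma|E|^2.$$

Since $\sqrt{210}<15$, (12) follows from (3) and (23). ∎

### D. Proof of Lemma III.4

By (3), it suffices to bound the smallest singular value of $D\mathcal H(x)$ from below by an inverse polynomial in $n+|x|$. Let $(e,E)$ be a unit direction at $x=(z,Z)$, and put $\epsilon=|D\mathcal H(x)(e,E)|$. We write $O(\epsilon)$ for a quantity bounded by $\epsilon$ times a fixed polynomial in $n+|x|$. We derive a contradiction when $\epsilon$ is below a suitable inverse polynomial.

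The first component of (17) gives

$$E=ez^\top+ze^\top+O(\epsilon). \tag{24}$$

Since $(e,E)$ is a unit vector, $\max_i|e_i|$ is at least an inverse polynomial. We may therefore rescale the direction so that $e_k=\max_i|e_i|=1$ for some $k$, with the derivative still $O(\epsilon)$.

The third component gives $\operatorname{diag}E=O(\epsilon)$ and $Me=O(\epsilon)$. By (24), $z_ie_i=O(\epsilon)$ for all $i$, and in particular $z_k=O(\epsilon)$. Column $k$ of the fourth component then gives $g(x)=O(\epsilon)$, that is,

$$Z_{ii}=1+O(\epsilon),\qquad Mz=b+O(\epsilon).$$

Let $S=Z-zz^\top$. Substituting (24) into the derivative of the second component gives

$$S_{ij}=S_{ik}e_j+O(\epsilon)\quad\text{for all }i,j.$$

The matrix $S$ is symmetric and $S_{kk}=1+O(\epsilon)$. It follows that $S_{ik}=e_i+O(\epsilon)$, and then that $S_{ii}=e_i^2+O(\epsilon)$. Consequently,

$$(z_i\pm e_i)^2=1+O(\epsilon),\qquad M(z\pm e)=b+O(\epsilon).$$

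The vectors $z+e$ and $z-e$ are thus within $O(\epsilon)$ of two sign vectors that differ in coordinate $k$. Since $M$ and $b$ are integral, both sign vectors solve (16). This contradicts the hypothesis. ∎
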